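# A Delay Guarantee for Every Status Update under Arbitrary Arrivals and Arbitrary Packet Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A source generates status updates at arbitrary times. Each update has an arbitrary size, known at generation, and transmissions may be preempted and resumed. The *delay* of an update is the time until it, or a fresher update, has been delivered. Known competitive policies for this model control the average age of information (AoI), but can leave individual updates with unbounded delay. We ask whether a causal policy can keep the delay of *every* update within a constant multiple of that update's size. We call the multiple the *stretch* of the policy. Stretch $c$ is equivalent to being $c$-competitive for AoI, version age and every other additive measure of staleness at once.

For one source and one channel, we show that the optimal stretch is exactly $4$ for deterministic policies, and exactly $e$ for randomized policies (in expectation, against an oblivious adversary). We then consider $N$ sources sharing $k$ identical channels, with time sharing allowed. We find the optimal deterministic stretch for all $N$ and $k$. For instance, it is $4N/k$ when $k\le N$, and $(k+1)^{1+1/k}/k$ when $N=1$. We find the optimal randomized stretch exactly when $N$ divides $k$, and within a factor $1+O(N^{-1/10})$ otherwise. On one channel it is $(1.544\ldots+o(1))N$. When $N$ divides $k$, the optimal policies need no time sharing.

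## 1 Introduction

In online scheduling, a bound on an average says little about the treatment of a particular job. A standard per-job measure is the *stretch*, the time a job spends in the system divided by its size [3]. When every job must be processed, there is no absolute bound on the stretch, since many jobs may arrive together.

Status updates are different, because delivering one update makes all older ones obsolete. The usual metric here is the *age of information* (AoI) [7], the age of the freshest delivered update. Other metrics count the versions that the destination has missed [13], or measure how far the monitored signal has moved. Each is a differently weighted sum of the same delays, up to a term that no policy can affect. The weights may be unknown to the scheduler, for example when they depend on packet contents. A bound on each delay covers all weights together, but the obvious rules do not give one.

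**Example 1.** Suppose that $m$ updates are generated almost simultaneously, each slightly larger than the previous one. Sending the shortest first makes the last update wait about $m$ times its size. Suppose instead that an update of size $1$ is immediately followed by one of size $M$. Always sending the latest update gives the first one a delay of at least $M$.

For i.i.d. exponential service times, Bedewy, Sun and Shroff [2] showed that a single policy is optimal for every non-decreasing functional of the age process. The model with arbitrary generation times and sizes is due to Saurav and Vaze [12]. They proved that their policies SRPT$^+$ and SRPT$^L$ have competitive ratios at most $4$ and $29$ for average AoI, and we know of no published improvement. The introduction of [12] summarizes the factor $4$ as an update-by-update comparison. The proof there, however, bounds a weighted sum of delays, and Example 3 below shows that both policies have unbounded stretch.

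When all updates arrive in one burst, our question becomes a familiar one. The policy sends an increasing sequence of sizes, and each update waits for the first size that is at least its own. This is *online bidding*, whose optimal ratios are $4$ and $e$ [5]. It is closely related to the scheduling of *contract algorithms* [11]. For $N$ problems on $k$ processors, the optimal deterministic ratio in contract scheduling is $(1+y)^{1+1/y}/y$, where $y=k/N$ [4, 9]. Randomized and average-case variants are studied in [1, 6].

We borrow geometric schedules, random offsets [8, 10] and log-uniform lower-bound instances from this literature, and claim no novelty for the single-burst case. The schedules in these works are built around one time origin. With arbitrary arrivals, every update has its own origin, and a new burst at any scale may begin while older ones are unfinished.

### Contributions

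We propose a policy called CLOCK, which schedules according to a virtual clock whose speed depends on the input. The clock runs fast enough that no update waits long for a tick, and slowly enough that the update chosen for a tick can be completed in time. For one source on any number of channels, CLOCK does as well on arbitrary online inputs as an offline policy can on the worst burst.

For several sources this is no longer always true. An adversary can restart each source's burst just after that source has received an unusually large share of service. We use this to prove that the optimal deterministic stretch exceeds the contract-scheduling ratio exactly when $N$ does not divide $k$. On one channel it is $4N$, compared with about $eN$ for contract scheduling. Finally, a randomized policy called CLOCK$^P$ pools the channels among independent clocks, and is asymptotically optimal as $N$ grows.

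Some special cases of Theorems 7 and 10 are shown below. The last row uses time sharing.

| Sources, channels | Optimal deterministic stretch | Optimal randomized stretch |
|---|---|---|
| $1,\ 1$ | $4$ | $e$ |
| $1,\ 2$ | $2.598\ldots$ | $\approx 1.917$ |
| $1,\ k$ | $(k+1)^{1+1/k}/k$ | $\min_{\rho>1}\frac{\rho-1}{(1-\rho^{-k})\ln\rho}$ |
| $N,\ 1$ | $4N$ | $(1.544\ldots+o(1))N$ |

As a by-product, randomized CLOCK is $e$-competitive in expectation for AoI in the model of [12], on every time horizon.

## 2 System Model

There are $N$ sources and $k$ unit-speed channels. Each source generates updates at times $0<g_1<g_2<\cdots$, with finitely many in any bounded interval. Update $i$ has size $s_i>0$, revealed at time $g_i$. (Updates of size zero can be delivered at once and otherwise ignored.) We omit the index of the source from the notation.

At each time, a policy gives each available update a service rate in $[0,1]$, and the rates sum to at most $k$. Update $i$ is *complete* once it has received $s_i$ units of service. Fractional rates represent time sharing. A policy is *causal* if it uses no information about updates not yet generated, and *offline* if it may use the entire input. The model of [12] is the case $N=k=1$ with rates in $\{0,1\}$. All our lower bounds allow fractional rates.

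Following [12], let $r_i^\pi$ be the first time at which policy $\pi$ completes an update $j\ge i$ of the same source. The *delay* of update $i$ is $\nu_i^\pi=r_i^\pi-g_i$. Every policy satisfies
$$\nu_i^\pi\ \ge\ \nu_i^{\min}:=\min_{j\ge i}\{g_j+s_j\}-g_i .$$

**Definition 2.** The *stretch* of $\pi$ is the supremum of $\mathbb E[\nu_i^\pi]/s_i$ over all inputs and all their updates. The expectation is over the random choices of $\pi$, if any, and the input is fixed before these choices are made.

**Example 3.** SRPT$^+$ and SRPT$^L$ preempt only when a new update is no larger than the remaining size of the current one. When the channel is free, SRPT$^L$ picks the latest update, and SRPT$^+$ picks the update with the largest AoI reduction per unit of remaining size.

Let $M\ge2$ and $\epsilon=1/(4M)$, and let the pairs $(g_i,s_i)$ be $(1,1)$, $(1+\epsilon,1)$ and $(3/2,M)$. Both policies send update $1$ during $[1,2]$. At time $2$, updates $2$ and $3$ offer reductions of $\epsilon$ and $1/(2M)$ per unit size, so both policies send update $3$ next. Hence $\nu_2>M$, although $s_2=\nu_2^{\min}=1$.

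### Notations

Throughout, $y=k/N$. For $z>0$, write $q=\lfloor z\rfloor$ and $\phi=z-q$, and let
$$\theta_z(\rho)=(1-\phi)(1-\rho^{-q})+\phi(1-\rho^{-q-1}).$$
Thus $\theta_z(\rho)$ interpolates $1-\rho^{-z}$ linearly between integer values of $z$. Define
$$D(z)=\min_{\rho>1}\frac{\rho}{\theta_z(\rho)},\qquad R(z)=\min_{\rho>1}\frac{\rho-1}{(1-\rho^{-z})\ln\rho}. \tag{1}$$
The minima exist because both expressions diverge as $\rho\to1$ and as $\rho\to\infty$.

As functions of $z$, both denominators are increasing and concave, and vanish at $0$. Therefore $D$ and $R$ are non-increasing, while $zD(z)$ and $zR(z)$ are non-decreasing. In particular, $D$ and $R$ are continuous. Direct calculation gives
$$D(z)=\frac4z\quad(z\le1),\qquad D(z)=\frac{(z+1)^{1+1/z}}{z}\quad(z=1,2,\dots),$$
$$R(1)=e,\qquad \lim_{z\to0}zR(z)=\min_{h>0}\frac{e^h-1}{h^2}=1.544\ldots$$
The last constant also arises in randomized search on many rays [8]. For non-integer $z$, strict concavity gives $\theta_z(\rho)<1-\rho^{-z}$, so that $D(z)>(z+1)^{1+1/z}/z$.

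## 3 General Relation between Stretch and AoI

Fix a source. Let $\lambda^\pi(t)$ be the generation time of its freshest update completed by time $t$, or $0$ if there is none. For a locally finite measure $\mu$ on $(0,\infty)$, define the *$\mu$-age*
$$\Delta_\pi^\mu(t)=\mu\big((\lambda^\pi(t),t]\big).$$
These are the additive measures of staleness mentioned in the abstract. Lebesgue measure gives AoI. Unit masses at the generation times give version age. The total variation measure of a signal gives the distance that the signal has travelled since its last delivered sample. Policies are not told $\mu$.

**Lemma 4.** *For a policy $\pi$ and a number $c\ge1$, the following are equivalent.*

1. *The stretch of $\pi$ is at most $c$.*
2. *For every input and every update, $\mathbb E[\nu_i^\pi]\le c\,\nu_i^{\min}$.*
3. *For every input, source, measure $\mu$, horizon $T$ and offline schedule $\pi'$,*
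$$\mathbb E\int_0^T\Delta_\pi^\mu(t)\,dt\le c\int_0^T\Delta_{\pi'}^\mu(t)\,dt.$$

*Proof.* See Appendix A. ∎

The optimal stretch is therefore also the best competitive ratio that one policy can have for all $\mu$ together.

## 4 CLOCK Policy

We describe the policy for one source. Fix $\rho>1$, $\kappa>0$ and an offset $U\in[0,1)$. Update $i$ *matures* at time $m_i=g_i+\kappa s_i$. Let
$$\Lambda(t)=\max\{g_i:m_i\le t\},$$
with $\Lambda(t)=-1$ if no update has matured. The *clock* is
$$\Phi(t)=\frac1{\ln\rho}\int_0^t\frac{d\tau}{\tau-\Lambda(\tau)}. \tag{2}$$
The denominator is bounded away from zero on bounded intervals, and is at most $\tau+1$. So $\Phi$ is continuous, strictly increasing and unbounded. It depends neither on $U$ nor on the transmissions made.

For $n\ge1$, *tick $n$* occurs at the time $t_n$ with $\Phi(t_n)=n-U$. Its *target* is the freshest update that has matured by $t_n$, if there is one. We say that tick $n$ is *within $w$* at time $t$ if
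$$\Phi(t)<n-U\le\Phi(t)+w.$$
For integer $w$, these are exactly the next $w$ ticks.

The *forecast at time $t$* consists of the clock, ticks and targets computed only from the updates generated in $[0,t]$. CLOCK acts on this forecast, and uses a total rate of at most $z=q+\phi$.

> **Algorithm 1: CLOCK policy, with parameters $z,\rho,U$.**
>
> Set $\kappa=1/\theta_z(\rho)$. At each time $t$:
>
> 1. Compute the forecast, and let $n$ be the first tick after $t$.
> 2. Offer rate $1$ to the forecast targets of ticks $n,\dots,n+q-1$.
> 3. Offer rate $\phi$ to the forecast target of tick $n+q$.
> 4. Serve each incomplete update at the largest rate offered to it.

**Remark 5.** Rates change only at generation times, ticks and completions. For integer $z$, all rates are $0$ or $1$. For $z=1$, the rule is simply to send the forecast target of the next tick.

**Example 6.** Run CLOCK with $z=1$, $\rho=\kappa=2$ and $U=0$ on the input of Example 3. The updates mature at times $3$, $3+\epsilon$ and $3/2+2M$. The first ticks are $t_1=1$, $t_2=3$ and $t_3=1+\epsilon+8/(2+\epsilon)<5$. Ticks $2$ and $3$ have updates $1$ and $2$ as their targets. CLOCK sends these during $[1,2]$ and $[3,4]$, so $\nu_2<3$. It does not start the large update until the next tick is due at or after that update's maturity.

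**Our first theorem settles the deterministic case.**

**Theorem 7.** *For all $N$ and $k$, with time sharing allowed, the least stretch of a deterministic causal policy is $D(k/N)$. It is attained by running CLOCK at every source with $z=k/N$, $U=0$ and the minimizing $\rho$ in (1). For $N=1$, no deterministic offline policy has smaller stretch.*

The proof rests on two lemmas. The first describes the clock.

**Lemma 8.** *Statements 1–3 hold for all $\rho$, $\kappa$ and $U$.*

1. *The forecast at time $t$ gives $\Phi$ correctly on $[0,t]$. If $j$ is the target of tick $n$, then $j$ is the forecast target of tick $n$ at every time $t\ge g_j$.*
2. *If $j$ is the target of tick $n$ and $w\ge0$, then tick $n$ is within $w$ throughout the interval*
$$I_n(w)=\big[\,g_j+\rho^{-w}(t_n-g_j),\ t_n\big).$$
*This interval has length at least $(1-\rho^{-w})\kappa s_j$.*
3. *For an update $i$, let $n$ be the first tick with $t_n\ge m_i$. This tick has a target $j\ge i$, and $t_n-g_i\le\kappa s_i\rho^{V_i}$, where $V_i=\Phi(t_n)-\Phi(m_i)\in[0,1)$. If $U$ is uniform on $[0,1)$, so is $V_i$.*
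4. *CLOCK completes every target by the time of its tick. Consequently, every update satisfies*
$$\nu_i\le\frac{\rho^{V_i}}{\theta_z(\rho)}\,s_i. \tag{3}$$
*This remains true if updates receive additional service.*

*Proof.* See Appendix B. ∎

The second lemma says that a small stretch forces a source to consume service at a high average rate up to some moment.

**Lemma 9.** *Let $z>0$ and $1\le c<D(z)$. There are a number $H>1$ and a finite list of updates, generated in $(0,1)$, with the following property. Suppose that a source generates this list and nothing else until time $H$, and that a schedule achieves $\nu_i\le cs_i$ for every update in the list. Let $W(t)$ be the total service given to the list during $[0,t]$. Then $W(t)\ge zt$ for some $t\in[1,H]$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 7.* The $N$ copies of CLOCK use a total rate of at most $Ny=k$. By (3), their stretch is at most $D(y)$.

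For the lower bound, suppose that a deterministic causal policy has stretch at most $c<D(y)$. Since $D(y)>1$, we may assume $c\ge1$. By continuity, there is $z>y$ with $c<D(z)$. Take the list and the number $H$ from Lemma 9.

Each source operates in its own sequence of rounds, the first starting at time $0$. In a round starting at time $a$, the source generates the list shifted by $a$. The round ends, and the next begins, at time $a+t$, where $t$ is the least number in $[1,H]$ such that this copy of the list has received at least $zt$ service by time $a+t$. If there is no such $t$, the source generates nothing further. Since the policy is deterministic and causal, this procedure defines a fixed input. Rounds last at least one time unit, so the input is admissible.

By Lemma 9, every round ends within time $H$. By time $T$, each source's finished rounds therefore have total length at least $T-H$, and the source has received at least $z(T-H)$ service. Thus $Nz(T-H)\le kT$ for all $T$, which contradicts $z>k/N$.

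If $N=1$, every schedule has $W(t)\le kt<zt$ for $t>0$. A single list then gives the contradiction, even for an offline policy. ∎

## 5 CLOCK$^P$ Policy

By Theorem 7, a deterministic policy gains nothing by moving capacity between sources. A randomized policy can gain, because independent offsets spread out the times at which the sources need service. CLOCK$^P$ (for *pooled*) exploits this, and reserves a small part of the capacity as a backup.

The policy is defined for $N\ge2^{20}$. Let $\rho$ attain $R(y)$ in (1), and set
$$\epsilon=N^{-1/10},\quad v=\min\Big\{1,\frac{k}{\sqrt N}\Big\},\quad w=\frac{(1-2\epsilon)y}{v},\quad \kappa=\frac1{(1-\epsilon)v(1-\rho^{-w})}. \tag{4}$$

> **Algorithm 2: CLOCK$^P$ policy.**
>
> Give each source a clock (2) with parameters $\rho,\kappa$ and an independent uniform offset. At each time $t$:
>
> 1. Count the ticks, over all these clocks, that are within $w$. Call $t$ *overloaded* if the count exceeds $(1-\epsilon)k/v$.
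> 2. If $t$ is not overloaded, offer rate $v$ to the forecast target of each counted tick.
> 3. At each source, also make the offers of a separate backup copy of CLOCK, with $z=\epsilon y$, $U=0$ and the base that attains $D(\epsilon y)$.
> 4. Serve each incomplete update at the largest rate offered to it.

The total rate is at most $(1-\epsilon)k+N\epsilon y=k$. The policy is causal by Lemma 8(1).

**Theorem 10.** *Consider $N$ sources and $k$ channels, with time sharing allowed.*

1. *Every randomized policy, causal or offline, has stretch at least $R(k/N)$.*
2. *If $N$ divides $k$, then CLOCK with $z=k/N$, a uniform offset and the minimizing $\rho$ has stretch $R(k/N)$. It uses no time sharing.*
3. *For all $N$ and $k$, some causal policy has stretch at most $(1+27N^{-1/10})R(k/N)$. For $N\ge2^{20}$, CLOCK$^P$ is such a policy.*

*Proof.* For integer $y$ we have $\theta_y(\rho)=1-\rho^{-y}$. Also, $\mathbb E[\rho^{V_i}]=(\rho-1)/\ln\rho$. Taking expectations in (3) gives the upper bound in statement 2. Statements 1 and 3 are proved in Appendices D and E. ∎

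Statement 3 is of interest only for very large $N$. For any $k\le N$, (3) already gives stretch at most $eN/k$ with $\rho=e$ and a uniform offset.

Combining Lemma 4, Theorem 10 and (3) gives the following for the model of [12].

**Corollary 11.** *For one source and one channel, CLOCK with $z=1$, $\rho=e$ and a uniform offset is $e$-competitive in expectation for the integral of every $\mu$-age, including AoI, on every horizon. No policy has a smaller ratio for all $\mu$ simultaneously. Moreover, for every value of the offset, each update has delay at most $\frac{e^2}{e-1}s_i<4.31\,s_i$.*

The corollary does not assert that $e$ is optimal for AoI alone.

## 6 Conclusions

Because fresh updates supersede old ones, each update can be promised a delay proportional to its own size, however heavy the traffic. With known sizes, preemption and time sharing, we have determined the best deterministic factor for all numbers of sources and channels. We have determined the best randomized factor when $N$ divides $k$, and asymptotically as $N\to\infty$. Its exact value in the remaining cases, starting with two sources on one channel, is open.

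## A Proof of Lemma 4

*1 implies 2.* Let $j\ge i$ attain the minimum in $\nu_i^{\min}$. Since $r_i^\pi\le r_j^\pi$ and $c\ge1$,
$$\mathbb E[\nu_i^\pi]\le g_j-g_i+cs_j\le c\,\nu_i^{\min}.$$

*2 implies 3.* For $x>0$, let $r^\pi(x)=r_i^\pi$, where $i$ is the first update with $g_i\ge x$. Put $r^\pi(x)=\infty$ if there is no such update. Then $x\in(\lambda^\pi(t),t]$ exactly when $x\le t<r^\pi(x)$. Exchanging the order of integration gives
$$\int_0^T\Delta_\pi^\mu(t)\,dt=\int_{(0,T]}\big(\min\{r^\pi(x),T\}-x\big)\,\mu(dx). \tag{5}$$
This extends the area decomposition in [12, Lemma 4]. If $i$ exists, then
$$\mathbb E\big[\min\{r^\pi(x),T\}-x\big]\le\min\{g_i-x+c\nu_i^{\min},\ T-x\}\le c\big(\min\{r^{\pi'}(x),T\}-x\big).$$
Otherwise, the integrand in (5) equals $T-x$ for both policies. Integrating over $x$ gives statement 3.

*3 implies 1.* Let $\mu$ be a unit mass at $g_i$, and let $\pi'$ send only update $i$, starting at $g_i$. By (5), $\mathbb E[\min\{\nu_i^\pi,T-g_i\}]\le cs_i$ for all $T\ge g_i$. Let $T\to\infty$. ∎

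## B Proof of Lemma 8

### B.1 Forecasts identify the targets.

An update generated after $t$ also matures after $t$. Omitting such updates changes neither $\Lambda$ nor $\Phi$ on $[0,t]$.

Now let $j$ be the target of tick $n$. Every update later than $j$ matures after $t_n$. A forecast at time $t\ge g_j$ omits only updates later than $j$. It therefore gives $\Lambda$ and $\Phi$ correctly on $[0,t_n]$, and these determine tick $n$ and its target. ∎

### B.2 The clock is slow enough for each target.

For $\tau\le t_n$ we have $\Lambda(\tau)\le\Lambda(t_n)=g_j$. Hence, for $t\in I_n(w)$,
$$0<\Phi(t_n)-\Phi(t)\le\frac1{\ln\rho}\int_t^{t_n}\frac{d\tau}{\tau-g_j}=\log_\rho\frac{t_n-g_j}{t-g_j}\le w.$$
The length of $I_n(w)$ is $(1-\rho^{-w})(t_n-g_j)$. Since $j$ has matured by $t_n$, we have $t_n-g_j\ge\kappa s_j$. ∎

### B.3 The clock is fast enough for each update.

Since $\Phi(m_i)>0$, the first tick at or after $m_i$ has index $n=\lceil\Phi(m_i)+U\rceil$. Thus $V_i=n-U-\Phi(m_i)$ lies in $[0,1)$. As $\Phi(m_i)$ does not depend on $U$, $V_i$ is uniform when $U$ is.

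For $\tau\ge m_i$ we have $\Lambda(\tau)\ge g_i$. So tick $n$ has a target $j\ge i$, and
$$V_i\ge\frac1{\ln\rho}\int_{m_i}^{t_n}\frac{d\tau}{\tau-g_i}=\log_\rho\frac{t_n-g_i}{\kappa s_i}.$$
This is the claimed bound. ∎

### B.4 CLOCK completes each target in time.

Let $j$ be the target of tick $n$. By statements 1 and 2, $j$ is offered rate $1$ throughout $I_n(q)$, and rate at least $\phi$ throughout $I_n(q+1)\supseteq I_n(q)$. The service offered to $j$ before $t_n$ is therefore at least
$$(1-\phi)\,|I_n(q)|+\phi\,|I_n(q+1)|\ge\theta_z(\rho)\,\kappa s_j=s_j.$$
So $j$ is complete by $t_n$, and (3) follows from statement 3. The offers do not depend on past service, so additional service does not affect the argument. ∎

## C Proof of Lemma 9

### C.1 Geometric lists and their leaders.

A *$(\beta,M)$-list* consists of updates of sizes $\beta,\beta^2,\dots,\beta^M$, generated in this order, where $\beta>1$. Consider a schedule that completes the last of them. Call an update a *leader* if it is completed strictly before every later update of the list. Here an update that is never completed has completion time $\infty$.

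Let the leaders have sizes $x_1<\dots<x_L=\beta^M$ and completion times $T_1<\dots<T_L$, and put $x_0=1$. Suppose that the source generates no later update before $T_L$. Then
$$r_i=T_n\qquad\text{whenever } x_{n-1}<s_i\le x_n. \tag{6}$$
Indeed, among the updates $j\ge i$ with the earliest completion time, the latest one is a leader, and it is the first leader from $i$ onwards.

### C.2 A recurrence for schedules that use little service.

Choose $\eta\in(0,1)$ and $\beta>1$ such that $\bar c:=(c+\eta)\beta<D(z)$. Take a $(\beta,M)$-list generated in $(0,\eta]$, and let $H=\eta+c\beta^M$. We show that the lemma holds for some $M$.

Suppose not. Then for every $M$ there is a schedule with $\nu_i\le cs_i$ for all $i$, and with $W(t)<zt$ throughout $[1,H]$. This schedule completes the last update by time $H$, so every $T_n$ lies in $[1,H]$. Applying (6) to the update of size $\beta x_{n-1}$ gives
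$$x_n\le T_n\le\eta+c\beta x_{n-1}\le\bar c\,x_{n-1}. \tag{7}$$
In particular, $L\ge M\ln\beta/\ln\bar c$, which tends to infinity with $M$.

Let $P_n=x_1+\dots+x_n$, and take $q+3\le n\le L$. At time $T_{n-q}$, the first $n-q$ leaders are complete. For $0\le l<q$, leader $n-l$ needs at most $T_{n-l}-T_{n-q}$ further service, because its rate never exceeds $1$. Therefore
$$P_n-\sum_{l=0}^{q-1}(T_{n-l}-T_{n-q})\le W(T_{n-q})\le(q+\phi)T_{n-q}.$$
Rearranging and using (7),
$$P_n\le\sum_{l=0}^{q-1}T_{n-l}+\phi T_{n-q}\le\bar c\,\big[P_{n-1}-(1-\phi)P_{n-1-q}-\phi P_{n-2-q}\big]. \tag{8}$$

### C.3 The recurrence has no long solutions.

As in the lower bound for online bidding [5, Lemma 3], we pass to ratios of successive partial sums. For $n\ge2$, let $u_n=\ln(P_n/P_{n-1})$. By (7), $0\le u_n\le\ln(1+\bar c)$. Dividing (8) by $\bar cP_{n-1}$ gives
$$\frac{e^{u_n}}{\bar c}+(1-\phi)\exp\Big(-\sum_{l=1}^{q}u_{n-l}\Big)+\phi\exp\Big(-\sum_{l=1}^{q+1}u_{n-l}\Big)\le1.$$
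Let $\bar u$ be the mean of $u_n$ over $q+3\le n\le L$. For each $l\le q+1$, the mean of $u_{n-l}$ over this range is $\bar u+O(1/L)$, since the terms are bounded. Averaging the inequality and using convexity of the exponential, we get
$$\frac{e^{\bar u}}{\bar c}+(1-\phi)e^{-q\bar u}+\phi e^{-(q+1)\bar u}\le1+O(1/L).$$
Let $M\to\infty$ along a subsequence on which $e^{\bar u}$ converges, say to $\rho\ge1$. Then $\rho/\bar c\le\theta_z(\rho)$. Since $\theta_z(1)=0$, we must have $\rho>1$. Hence $\bar c\ge\rho/\theta_z(\rho)\ge D(z)$, contrary to the choice of $\bar c$. ∎

## D Proof of Theorem 10(1)

Suppose that a policy has stretch at most $c<\infty$. Let every source generate a $(\beta,M)$-list during $[1,2]$, and nothing else. For some outcome of the random choices, the sum of $\nu_i/s_i$ over all $NM$ updates is at most $cNM$. Fix this outcome. All leaders (Appendix C.1) are then complete by time $H=2+cNM\beta^M$.

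With the $n$-th leader of a source, associate the numbers
$$h=\ln\frac{x_n}{x_{n-1}},\qquad a=\ln\frac{T_n}{T_n-x_n}.$$
Both are positive and finite, since $T_n-x_n\ge1$. Below, an unindexed sum runs over all leaders of all sources. Telescoping gives $\sum h=NM\ln\beta$.

### D.1 The capacity constraint.

Integrate the service rate of a leader against $dt/t$. The rate is at most $1$, and $1/t$ is decreasing. So the integral is smallest when the service occupies $[T_n-x_n,T_n]$, where it equals $a$. All rates together are at most $k$, which gives $\sum a\le k\ln H$. Thus
$$\frac{\sum a}{\sum h}\le y_M:=\frac{y\ln H}{M\ln\beta}, \tag{9}$$
and $y_M\to y$ as $M\to\infty$.

### D.2 The total stretch.

Let $F(h)=(e^h-1)/h$ and $G(a)=1/(1-e^{-a})$, so that $G(a)=T_n/x_n$. By (6) and the formula for a geometric sum,
$$\sum_{i:\,x_{n-1}<s_i\le x_n}\frac{r_i}{s_i}=\frac{T_n}{\beta-1}\Big(\frac1{x_{n-1}}-\frac1{x_n}\Big)=\frac{hF(h)G(a)}{\beta-1}.$$
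Since $r_i\le\nu_i+2$, the sum of $r_i/s_i$ over all updates is at most $cNM+2N/(\beta-1)$. Hence
$$\frac{\sum hF(h)G(a)}{\sum h}\le\frac{c(\beta-1)+2/M}{\ln\beta}. \tag{10}$$

### D.3 Combining the two bounds.

The function $\xi\mapsto\ln F(e^\xi)$ is convex, because $F(e^\xi)=\sum_{l\ge0}e^{l\xi}/(l+1)!$ is a sum of log-convex functions. The function $\xi\mapsto\ln G(e^\xi)$ is also convex, because its derivative $-1/F(e^\xi)$ is increasing.

Give each leader a weight proportional to its $h$. Let $\bar h$ and $\bar a$ be the weighted geometric means of $h$ and $a$. By the AM–GM inequality and then Jensen's inequality, the left side of (10) is at least $F(\bar h)G(\bar a)$. Applying the AM–GM inequality to $a/h$ and using (9) gives $\bar a/\bar h\le\sum a/\sum h\le y_M$. As $G$ is decreasing,
$$\frac{c(\beta-1)+2/M}{\ln\beta}\ge F(\bar h)\,G(y_M\bar h)\ge R(y_M).$$
Letting $M\to\infty$ and then $\beta\to1$ gives $c\ge R(y)$. ∎

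## E Proof of Theorem 10(3)

### E.1 Bounds on the parameters.

With $h=\ln\rho$, the expression minimized in $R(y)$ is $(e^h-1)/\big(h(1-e^{-yh})\big)$. We have $(e^h-1)/h\ge\max\{1,h\}$ and $1-e^{-yh}\le\min\{1,yh\}$. Thus $R(y)\ge\max\{1,1/y\}$, and
$$D(y)\le4\max\{1,1/y\}\le4R(y). \tag{11}$$
If $N<2^{20}$, then $1+27N^{-1/10}>4$, and the claim follows from Theorem 7. Assume from now on that $N\ge2^{20}$, so that $\epsilon\le1/4$.

The same expression is the product of $(e^h-1)/h^2$ and $h/(1-e^{-yh})$. Both factors increase for $h\ge2$, so the minimizer satisfies $\ln\rho\le2$. We claim that
$$v(1-\rho^{-w})\ge(1-\epsilon)(1-2\epsilon)(1-\rho^{-y}). \tag{12}$$
If $v=1$, then $w=(1-2\epsilon)y$, and (12) follows from concavity. If $v<1$, then $w\le1/\sqrt N\le\epsilon$, so $w\ln\rho\le2\epsilon$. Using $1-e^{-x}\ge x(1-x/2)$, we get
$$v(1-\rho^{-w})\ge(1-\epsilon)\,vw\ln\rho=(1-\epsilon)(1-2\epsilon)\,y\ln\rho.$$
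This implies (12), since $y\ln\rho\ge1-\rho^{-y}$.

### E.2 Any fixed time is unlikely to be overloaded.

Let $K=k/v$. Then $K\ge\sqrt N=\epsilon^{-5}$ and $Nw=(1-2\epsilon)K$.

At a fixed time $t$, the number of ticks of one source that are within $w$ is the number of integers in $(\Phi(t)+U,\ \Phi(t)+U+w]$. This number is $\lfloor w\rfloor$ or $\lceil w\rceil$. It has mean $w$, and hence variance at most $w$. The numbers for different sources are independent, because the input is fixed.

Fix one source and condition on its offset. It contributes at most $w+1$ to the count. Let $Y$ be the contribution of the other sources, so that $\mathbb E[Y]=(N-1)w$ and $\operatorname{Var}(Y)\le K$. If $t$ is overloaded, then
$$Y-\mathbb E[Y]>(1-\epsilon)K-Nw-1=\epsilon K-1\ge\epsilon K/2.$$
By Chebyshev's inequality, the conditional probability that $t$ is overloaded is at most
$$\frac4{\epsilon^2K}\le4\epsilon^3. \tag{13}$$

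### E.3 The delay of an update.

Keep this conditioning, and take an update $i$ of the fixed source. Let $n$ and $j\ge i$ be the tick and the target from Lemma 8(3). The interval $I_n(w)$ is determined by the input and the fixed offset. Call it *bad* if more than an $\epsilon$ fraction of it is overloaded. By (13) and Markov's inequality, it is bad with conditional probability at most $4\epsilon^2$.

Suppose that the interval is not bad. By Lemma 8(1), Lemma 8(2) and (4), the service offered to $j$ before $t_n$ is at least
$$(1-\epsilon)\,v\,(1-\rho^{-w})\,\kappa s_j=s_j.$$
In this case, $\nu_i\le t_n-g_i\le\kappa s_i\rho^{V_i}$.

In every case, the backup gives $\nu_i\le D(\epsilon y)s_i$, by Lemma 8(4). Since $zD(z)$ is non-decreasing, (11) gives $D(\epsilon y)\le D(y)/\epsilon\le4R(y)/\epsilon$.

Averaging over the offset, and using (4) and (12),
$$\frac{\mathbb E[\nu_i]}{s_i}\le\kappa\,\frac{\rho-1}{\ln\rho}+4\epsilon^2\cdot\frac{4R(y)}{\epsilon}\le\Big(\frac1{(1-\epsilon)^2(1-2\epsilon)}+16\epsilon\Big)R(y).$$
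The first term in the parentheses is convex in $\epsilon$ on $[0,1/4]$, with values $1$ and $32/9$ at the endpoints. It is therefore at most $1+11\epsilon$. Hence $\mathbb E[\nu_i]\le(1+27\epsilon)R(y)\,s_i$. ∎
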